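\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[onehalfspacing]{setspace}
\usepackage{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Overfitting to Trust}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can trust survive when players predict each other by training algorithms on finite samples of equilibrium play? I study an overlapping-generations trust game with bounded recall, trembles, and private samples of large size $N$. Under Spiegler's (2025) criterion, which adds a penalty $c$ per partition cell to the mean squared error, there is a phase transition. Let $c=\lambda \log N/N$. If $\lambda$ is large, trust vanishes in every equilibrium, for any recall. If $\lambda$ is small, there is an equilibrium with nearly full trust in every payoff state, provided that recall is even and at least four, trembles are small, and no cost of trusting equals $1/2$. This equilibrium rests on players who overfit an irrelevant variable. Under similar conditions, every algorithm that stays close enough to sample frequencies sustains nearly full trust, with a sample that is linear in the number of states.
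\end{abstract}

\section{Introduction}

Long-run cooperation requires people to believe that their conduct will affect how they are treated. If this belief comes from a predictive algorithm, trained on the behavior of others who use similar algorithms, then the prospects for cooperation depend on the algorithm's statistical properties. Which properties matter?

Spiegler (2025) posed this question in a trust game played by an infinite sequence of agents. His players pool contingencies so as to trade off prediction error against model size, and he showed that this sharply restricts cooperation. However, his algorithm sees the exact distribution of play. The usual reason for penalizing complexity, namely that data are finite, is left outside the model. His Appendix II explains why it is hard to bring in. Cooperation in his game requires players to be exactly indifferent, and to resolve the indifference differently after different histories. A player who has a noisy sample is almost never indifferent.

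The obstacle appears to be deep. Bhaskar (1998) showed that with correct beliefs and \textit{any} finite recall, cooperation unravels once private payoff shocks remove indifferences. A player has no reason to react to the oldest action he remembers, because his successor will not see it. Hence nobody has a reason to react to the second oldest action, and so on. Private sampling errors resemble private payoff shocks. One may therefore expect finite samples to rule out substantial trust, at least when the samples are large.

This paper develops the finite-sample model. It shows that unraveling does occur when the complexity penalty is high, that nearly full trust is possible under suitable conditions when the penalty is low, and that the two regimes meet at an identifiable rate.\bigskip

\noindent \textit{Preview of model and results}

\noindent Players observe a cost state and the last $L$ actions, and tremble with probability $\eps$. Each player draws a private sample of $N$ observations from the long-run distribution of play, runs an algorithm on it, and best-replies to the output. In equilibrium, the resulting behavior generates the data.

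The main result concerns Spiegler's partition algorithm, applied to the sample, with a penalty $c$ per cell. The critical order of $c$ is $\log N/N$, the order of the Bayesian information criterion (Schwarz (1978)). If $c$ exceeds a large multiple of this rate, the probability that a player intends to trust is of order $1/N$ at most, in every equilibrium and for every $L$. If $c$ is below a small multiple, there is an equilibrium whose cooperation rate is $1-O(\eps)$ in every state. The latter result assumes that $L\geq 4$ is even, $Nc$ has a (possibly infinite) limit, costs are generic, $\eps$ is small and $N$ is large. It covers penalties of order $1/N$, the order of Akaike's (1974) criterion. The equilibrium lies in a region of cooperative strategies that the population never leaves when players keep retraining.

In this equilibrium, beliefs are asymptotically correct at every history, and defectors really are punished. Unraveling stops because some players fit separate predictions to two histories at which true behavior is identical. The two predictions have different variances. The stationarity of the data forces this difference to have the sign that trust requires, whether the cost of trusting is high or low. The fraction of players who overfit in this way can even tend to zero.

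Two variations show that the possibility of trust extends beyond partitions. First, for even $L\geq 4$, trust is sustained by every algorithm whose distance from sample frequencies is small relative to sampling error. If costs lie in a fixed compact subset of $(0,1-2\eps)$ that avoids $\frac12-\eps$, a sample that is linear in the number of states suffices. Second, for odd $L\geq 3$ and small $\eps$, smooth shrinkage penalties such as ridge sustain trust at any small fixed weight once $N$ is large. At a fixed weight, the partition algorithm destroys it. Thus, the effect of penalizing complexity depends on whether the penalty removes an irrelevant variable exactly.\bigskip

\noindent \textit{Related literature}

\noindent The game and the partition criterion are taken from Spiegler (2025), who builds on Jehiel (2005) and Jehiel and Weber (2024). Spiegler and Waizmann (2026) study static games in which partitions are fitted to noisy data and selected by expected out-of-sample error. Their criterion essentially never overfits. The present results show that this property can be decisive in a dynamic game.

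The closest precedents for the mechanism are Spiegler (2021) and Danenberg and Spiegler (2025). They observed that when sample sizes reflect equilibrium frequencies, estimates are noisier at rare histories, and that this generates reciprocity in the trust game. I use their idea. Their models have no complexity penalty and, to my knowledge, do not deliver nearly full cooperation in large samples. The equilibrium concept also follows Osborne and Rubinstein (2003) and Salant and Cherry (2020), and the retraining process is a sampling best-response dynamic (see Oyama et al. (2015)).

The unraveling argument is due to Bhaskar (1998), who also discusses the unbounded-memory rule that my construction truncates. Bhaskar et al. (2013) extend the argument to a general foundation for Markov equilibrium. In the trust game, my results show that vanishing estimation errors and vanishing payoff shocks can select very different outcomes. Bhaskar and Thomas (2019) restore trust under bounded memory by coarsening records; here, recent actions are observed exactly. Finally, work on algorithmic collusion following Calvano et al. (2020) mostly concerns reinforcement learning, whereas players in this paper best-reply to a predictive model.

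\section{A Model}

At each period $t$, a new player takes an action $a_t\in\{0,1\}$ and earns $a_{t+1}-\theta a_t$. Action $1$ stands for trust, or cooperation. The cost $\theta$ is drawn once, uniformly from a set $\Theta\subset(0,1)$ of $n$ states, and is publicly observed. A player also observes the last $L$ actions, $h\in H=\{0,1\}^L$, written with the oldest on the left. A pair $i=(\theta,h)$ is a \textit{contingency}. Each intended action is reversed with independent probability $\eps\in(0,\frac12)$. Histories and payoffs refer to realized actions. I assume $\max\Theta<1-2\eps$, so that the reward for trust can exceed its cost.

A strategy $\sigma$ gives the probability $\sigma_i=\sigma(\theta,h)\in[\eps,1-\eps]$ of the realized action $1$ in each contingency. It induces a unique long-run distribution $p$ over contingencies, in which each state has probability $1/n$ and $p_i\geq\eps^L/n$. The \textit{cooperation rate} $r(\theta)$ is the long-run frequency of action $1$ in state $\theta$.

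Each player has a private \textit{sample} of $N$ independent observations $(i,a)$, where $i$ is drawn from $p$ and $a=1$ with probability $\sigma_i$. Let $N_i$ be the number of observations of $i$, and let $\bar a_i$ be the frequency of $a=1$ among them (zero if there are none). An \textit{algorithm} maps samples into beliefs $\hat\sigma\in[0,1]^{\Theta\times H}$.

Let $g$ denote the last $L-1$ actions in $h$. The player's successor will observe $g1$ or $g0$. The player intends to trust if and only if the \textit{perceived gain} $\hat\sigma(\theta,g1)-\hat\sigma(\theta,g0)$ exceeds $\theta$. The population's response to $\sigma$ is therefore
\[
R_\sigma(\theta,h)=\eps+(1-2\eps)\Pr{}_{\!\sigma}\left[\hat\sigma(\theta,g1)-\hat\sigma(\theta,g0)>\theta\right].
\]

\begin{definition}[Equilibrium]
A strategy $\sigma$ is an equilibrium if $R_\sigma=\sigma$.
\end{definition}

There are finitely many samples, so $R$ is smooth in $\sigma$. Its values lie in the set $S$ of strategies that ignore the oldest action. \textit{Retraining} is the dynamic $\dot\sigma=R_\sigma-\sigma$ on $S$, in which players refresh their samples at a constant rate.

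\begin{definition}[Sustaining trust]
An algorithm sustains trust if there is a set $B\subset S$, with non-empty interior in $S$, such that $B$ contains an equilibrium, retraining never leaves $B$, and every strategy in $B$ satisfies
\begin{equation}
r(\theta)\geq 1-\eps\left(L+\frac{1}{1-\eps-\theta}\right)\quad\text{for every }\theta\in\Theta. \label{rate}
\end{equation}
\end{definition}

\noindent Trembles alone imply $r(\theta)\leq1-\eps$, so the loss in (\ref{rate}) is of the smallest possible order.\bigskip

\noindent \textit{Benchmark: Correct beliefs}

\noindent Suppose $\hat\sigma=\sigma$. If $\sigma$ depends on the last $k$ actions only, then $R_\sigma$ depends on the last $k-1$ only. An equilibrium thus ignores the history, the gain from trusting is zero, and $\sigma\equiv\eps$. Cooperative Nash equilibria avoid this argument by breaking ties in a history-dependent way, which the definition of $R$ excludes.\bigskip

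\noindent \textit{The partition algorithm}

\noindent Given a partition $\Pi$ of $\Theta\times H$, let $\hat\sigma_i$ be the sample frequency of action $1$ in the cell of $i$. The \textit{partition algorithm} with penalty $c>0$ chooses $\Pi$ to minimize the in-sample mean squared error plus $c|\Pi|$. Equivalently, it minimizes
\[
Nc\,|\Pi|+\sum_i N_i(\hat\sigma_i-\bar a_i)^2 .
\]
Ties between partitions are resolved by any fixed rule. This is Spiegler's (2025) criterion, with the sample in place of the true distribution. Cells may cut across states.

\begin{lemma}
\label{lem partition}The partition algorithm has the following properties.

\noindent $(a)$ $N_i(\hat\sigma_i-\bar a_i)^2\leq Nc$ for every $i$.

\noindent $(b)$ If $i$ and $j$ are in different cells and $N_i,N_j\geq wN>0$, then $|\bar a_i-\bar a_j|\geq w\sqrt c/3$.
\end{lemma}

Thus, $\sqrt c$ is the algorithm's resolution: it preserves differences that are much larger, and erases differences that are much smaller. All proofs are in the Appendix.\bigskip

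\noindent \textit{Discussion}

\noindent Trembles ensure that every history appears in a large sample. Hence, none of the results relies on untested beliefs about off-path play.

The results do not rely on indifferent players either. If costs are irrational, no sample leaves a user of the partition algorithm indifferent. For given $N$, private cost shocks with a small enough support then leave $R$ unchanged. The order of limits matters, however. If a small atomless shock is held fixed while estimation errors vanish, the benchmark argument applies again. The positive results describe populations in which estimation error is the main source of heterogeneity. For the same reason, it matters that samples are private.

\section{Examples}

The following calculations are heuristic. There is one state, $N$ is large, $\eps$ is negligible, and players believe the sample frequencies: $\hat\sigma=\bar a$.

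\subsection{Example I: $L=1$}

The perceived gain is $\hat\sigma(1)-\hat\sigma(0)$ after both histories. Therefore, equilibrium behavior ignores the history, the true gain is zero, and almost every player learns not to trust. This is the difficulty identified by Spiegler (2025).

\subsection{Example II: $L=4$}

With unbounded recall, the following rule gives strict incentives: cooperate if and only if the current run of zeros has even length. It punishes a defector and spares the punisher. With $L=4$, consider the following truncation.
\[
\begin{array}{l|cccc}
\text{history ends in} & 1 & 10 & 100 & 000\\ \hline
\text{probability of trust} & 1 & 0 & x & y\\
\text{true gain from trust} & 1 & 1-x & 1-y & 1-y
\end{array}
\]
Mixing after $000$ requires $y\approx1-\theta$. Punishing after $10$ is then strictly optimal if $x>y$. The true gain is the same after $100$ and $000$, so payoff shocks would force $x=y$.

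Sampling errors behave differently. After $100$, a player estimates the consequence of defecting from observations of $1000$. After $000$, he uses observations of $0000$. Both estimates have mean $y$. But in the long run, the process enters $000$ as often as it leaves, and so
\[
\frac{p(1000)}{p(0000)}=\frac{p(0001)}{p(0000)}=\frac{y}{1-y}.
\]
Let $\Phi$ be the standard normal distribution function. The normal approximation gives
\[
\Phi^{-1}(x)=\sqrt{\frac{y}{1-y}}\;\Phi^{-1}(y).
\]
If $y>\frac12$, trust is slightly profitable at both histories. The player at $100$ has more data, and is more likely to detect this. If $y<\frac12$, trust is slightly unprofitable. The player at $100$ now has less data, and is more likely to trust by mistake. \textit{In both cases, $x>y$.} For $\theta=\frac14$, we obtain $(x,y)\approx(0.88,0.75)$. For $\theta=\frac34$, we obtain $(x,y)\approx(0.35,0.25)$. The gap depends on a ratio of variances, so it persists as $N\to\infty$.

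\section{General Results}

The first result shows that a high penalty restores unraveling.

\begin{proposition}
\label{prop none}Fix any $L$, $\Theta$ and $\eps$. There is $\bar\lambda<\infty$ such that for all large $N$ and all $c\geq\bar\lambda\log N/N$, every equilibrium under the partition algorithm satisfies $\sigma_i\leq\eps+1/N$ in every contingency.
\end{proposition}

With such a penalty, almost every player's model ignores the oldest action. The few exceptions can make behavior depend on the second oldest action. However, this dependence is below the algorithm's resolution, so almost every model ignores that action as well, and the argument repeats. In particular, when $c$ and $\eps$ are fixed, no intentional trust survives in the large-sample limit.

The next result is the main one. \textit{Generic} means outside a closed set of Lebesgue measure zero in $(0,1)^n$. Define
\[
\underline\lambda=\frac{1}{80}\min_{\theta\in\Theta}\theta^2(1-\theta)^2 .
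\]

\begin{proposition}
\label{prop main}Fix an even $L\geq4$ and $\kappa\in[0,\infty]$. For generic $\Theta$, there is $\bar\eps>0$ with the following property. If $\eps<\bar\eps$, $Nc_N\to\kappa$ and $0<c_N\leq\underline\lambda\log N/N$, then the partition algorithm with penalty $c_N$ sustains trust for all large $N$. When $n=1$ or $\kappa\in\{0,\infty\}$, the conclusion holds for every $\Theta$ that does not contain $\frac12$.
\end{proposition}

A player who pools $1000$ with $0000$ in Example II acts identically after $100$ and $000$. The gap $x-y$ is created by the players who split this cell, even though there is nothing to find in it. The proof shows that their effect has the right sign at every level of the penalty.

This also explains the critical rate. The share of players who split the cell falls exponentially in $Nc$, and so does the gap they create. Everyone else must detect the gap, which requires it to exceed $\sqrt c$. The two quantities become comparable when $Nc$ is of order $\log N$. When $\kappa=\infty$, a vanishing minority of overfitters thus gives the whole population a strict incentive to punish.

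\begin{corollary}
Fix an even $L\geq4$, a set $\Theta$ that does not contain $\frac12$, and a sufficiently small $\eps$. Let $c=\lambda\log N/N$ for a fixed $\lambda>0$. For all large $N$, the partition algorithm sustains trust if $\lambda\leq\underline\lambda$, whereas all equilibrium cooperation rates are at most $\eps+1/N$ if $\lambda\geq\bar\lambda$.
\end{corollary}

The corollary determines the order of the threshold. The two constants are far apart, and I do not characterize equilibria between them.

\section{Two Variations}

\subsection{Other Algorithms and Many States}

The calculation in Example II used only the first-order distribution of the estimation error. Many algorithms share this distribution.

\begin{definition}[Faithful algorithms]
An algorithm is $\beta$-faithful if, for every $\sigma\in S$ and every contingency $i$,
\[
\Pr{}_{\!\sigma}\left[N_i(\hat\sigma_i-\bar a_i)^2>\beta\right]\leq\beta .
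\]
\end{definition}

\begin{proposition}
\label{prop faithful}Fix an even $L\geq4$, any $\eps\in(0,\frac12)$, and a compact set $I\subset(0,1-2\eps)$ that does not contain $\frac12-\eps$. There are $\beta>0$ and $K<\infty$, independent of $n$, such that every $\beta$-faithful algorithm sustains trust whenever $\Theta\subset I$ and $N\geq Kn$.
\end{proposition}

The result covers any predictor, whatever its architecture, whose in-sample sum of squared errors is within $\beta$ of the unrestricted minimum. For fixed $\Theta$ and large $N$, it also covers Bayesian regression of actions on contingencies, under any positive and continuously differentiable prior density $\pi$ on $[0,1]^{\Theta\times H}$.\footnote{Let $f$ be drawn from the posterior, and let $\hat\sigma=\mathbb{E}f$. Integration by parts gives $(N_i+2)\hat\sigma_i=N_i\bar a_i+1+\mathbb{E}[f_i(1-f_i)\partial_i\log\pi(f)]$. Hence $\hat\sigma_i-\bar a_i=O(1/N_i)$.}

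By Lemma \ref{lem partition}$(a)$, the partition algorithm is $\beta$-faithful when $c\leq\beta/N$. It therefore sustains trust in all $n$ states with a penalty of order $1/n$. By comparison, in the one-period-recall model of Spiegler (2025, Proposition 2), a strong equilibrium with cooperation in $n$ generic states requires $c\leq1/(2n^3)$.

\subsection{Shrinkage}

Now suppose that the penalty is smooth. A \textit{shrinkage algorithm} chooses $f\in[0,1]^{\Theta\times H}$ to minimize
\[
\sum_i\frac{N_i}{N}(f_i-\bar a_i)^2+cJ(f),
\]
where $J$ is continuously differentiable and
\begin{equation}
\frac{\partial J(f)}{\partial f(\theta,g1)}>0\quad\text{whenever}\quad f(\theta,g1)=1>f(\theta,g0). \label{peak}
\end{equation}
One example is the ridge penalty $\sum_i(f_i-\mu)^2$ with $\mu<1$. Another is the smoothing penalty $\sum_{i,j}\omega_{ij}(f_i-f_j)^2$, with non-negative weights that are positive between $(\theta,g1)$ and $(\theta,g0)$.

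\begin{proposition}
\label{prop ridge}Fix an odd $L\geq3$, any $\Theta$, and a shrinkage penalty $J$. For every sufficiently small $\eps$, there are $\bar c>0$ and $K<\infty$ such that the shrinkage algorithm sustains trust whenever $K/\sqrt N\leq c\leq\bar c$.
\end{proposition}

Here bias takes over the role of variance. Shrinkage is strongest where data are scarce. When players rarely trust after some history, the algorithm understates the reward for doing so, and this keeps trust rare there. Two histories with the same true gain can then support different behavior. The resulting gap has the opposite sign to that in Example II, which is why the parity of $L$ changes. Unlike the partition algorithm, a shrinkage algorithm sustains trust when $c$ is small and fixed and $N\to\infty$.

\section{Conclusion}

Bounded-memory unraveling requires everyone to treat an irrelevant variable as exactly irrelevant. Statistical prediction need not do so, even when it is asymptotically correct. In the trust game, the residual error can make the difference between no trust and nearly full trust. Under the conditions of Section 4, the dividing line for penalized partitions is a penalty of order $\log N/N$.

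The positive results establish that trust can persist. They do not show that it emerges from arbitrary initial behavior. The constructions also use the parity of $L$, and I do not know whether Propositions \ref{prop main} and \ref{prop faithful} extend to odd $L$. Other open questions are the location of the threshold between $\underline\lambda$ and $\bar\lambda$, and the extension to long-lived players.

\bigskip\bigskip

\noindent {\LARGE Appendix: Proofs}\bigskip

\noindent {\large Lemma \ref{lem partition}}

\noindent $(a)$ Isolating $i$ adds at most one cell, and lowers the sum of squares by at least $N_i(\hat\sigma_i-\bar a_i)^2$.

\noindent $(b)$ Let the cells of $i$ and $j$ have sample shares $P,P'$ and frequencies $\mu,\mu'$. Merging them raises the mean squared error by $\frac{PP'}{P+P'}(\mu-\mu')^2$, which must be at least $c$ (Spiegler (2025, Lemma 1)). Since $\frac{PP'}{P+P'}\leq\frac14$, we have $|\mu-\mu'|\geq2\sqrt c$.

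Next, transfer $i$ to the cell of $j$, as in Hartigan's (1975) clustering method. Let $w_i=N_i/N$. Removing $i$ from its cell saves at least $w_i(\bar a_i-\mu)^2$. Adding it to the other cell costs
\[
\frac{w_iP'}{w_i+P'}(\bar a_i-\mu')^2\leq\frac{w_i}{1+w}(\bar a_i-\mu')^2 .
\]
Optimality therefore gives $|\bar a_i-\mu'|\geq\rho|\bar a_i-\mu|$, where $\rho=\sqrt{1+w}$. The same argument applies to $j$. Write $e=|\bar a_i-\mu|$, $e'=|\bar a_j-\mu'|$ and $D=|\bar a_i-\bar a_j|$. Then $\rho e\leq D+e'$ and $\rho e'\leq D+e$, so that $e+e'\leq2D/(\rho-1)$. Consequently,
\[
2\sqrt c\leq e+e'+D\leq\frac{(\rho+1)^2}{w}D\leq\frac{6D}{w}.\quad\blacksquare
\]

\bigskip

\noindent {\large Proposition \ref{prop none}}

\noindent Let $w=\eps^L/(2n)$. Let $\mathcal E$ be the event that, for every $i$,
\begin{equation}
\left|\frac{N_i}{N}-p_i\right|\leq\sqrt{\frac{\log N}{N}}\qquad\text{and}\qquad|\bar a_i-\sigma_i|\leq\sqrt{\frac{\log N}{wN}}. \label{typical}
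\end{equation}
For large $N$, the first inequality implies $N_i\geq wN$. Apply Hoeffding's inequality to the counts, and then to the frequencies conditional on the counts. This gives $\Pr(\mathcal E^c)=O(N^{-2})$, uniformly in $\sigma$. Take $N$ so large that $\Pr(\mathcal E^c)<1/N$.

Set $\bar\lambda=81/w^3$. If $|\sigma_i-\sigma_j|\leq1/N$, then on $\mathcal E$,
\[
|\bar a_i-\bar a_j|<3\sqrt{\frac{\log N}{wN}}\leq\frac{w\sqrt c}{3}.
\]
By Lemma \ref{lem partition}$(b)$, $i$ and $j$ are then in the same cell.

Call $\sigma$ \textit{$k$-flat} if, within each state, it varies by at most $1/N$ across histories that share their last $k$ actions. Every strategy is $L$-flat. Suppose that an equilibrium $\sigma$ is $k$-flat, with $k\geq1$. On $\mathcal E$, the belief depends only on the state and the last $k$ actions. Thus, for each sample in $\mathcal E$, the intended action depends only on the state and the last $k-1$ actions. Since $\Pr(\mathcal E^c)<1/N$, the strategy $\sigma=R_\sigma$ is $(k-1)$-flat. By induction, it is $0$-flat. The perceived gain is then zero on $\mathcal E$, and so $\sigma_i\leq\eps+1/N$. $\blacksquare$\bigskip

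\noindent {\large Preliminaries for Propositions \ref{prop main}--\ref{prop ridge}}

\begin{lemma}
\label{lem trap}Let $B\subset S$ be homeomorphic to a closed ball, and defined within $S$ by finitely many inequalities $q_j(\sigma)\leq0$, where each $q_j$ is smooth near $B$. Suppose that under retraining, $\dot q_j<0$ at every point of $B$ where $q_j=0$. Then retraining never leaves $B$, and $B$ contains an equilibrium.
\end{lemma}

\noindent \textbf{Proof}: Retraining never leaves $S$, because $S$ is convex and contains the range of $R$. At a point of $B$, all binding inequalities immediately become slack, so a trajectory cannot exit $B$. By Brouwer's theorem, the time-$t$ map has a fixed point in $B$ for every $t>0$. The vector $R_\sigma-\sigma$ averages to zero along the orbit of this point, and the orbit has diameter $O(t)$. Any limit of these points as $t\to0$ is therefore an equilibrium. $\square$\bigskip

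Let $m=L-2\geq1$. A strategy in $S$ is a function of $\theta$ and $g\in\{0,1\}^{L-1}$. Let $k(g)$ be the number of zeros at the end of $g$. Define the strings $X=10^m$ and $Y=0^{m+1}$, where exponents denote repetition. All other strings have $k(g)<m$, and I call them \textit{regular}. The \textit{target} of a regular string is $1-\eps$ if $k(g)$ is even, and $\eps$ if it is odd. A strategy is \textit{$\eta$-close} if it is within $\eta$ of the target at every regular string, in every state.

The following notation refers to a given state $\theta$, which I often suppress:
\begin{gather*}
x=\sigma(X),\qquad y=\sigma(Y),\qquad z=\sigma(0^m1),\\
d=x-y,\qquad\Delta=z-y-\theta,\qquad y^*=1-\eps-\theta .
\end{gather*}
Conditions on these quantities are imposed in every state. Let $P_g$ be the probability that a player intends to trust after $g$, so that $R_\sigma(g)=\eps+(1-2\eps)P_g$.

\textit{Gains.} For an $\eta$-close strategy, the true gain $G(g)=\sigma(g1)-\sigma(g0)$ satisfies
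\begin{equation}
\begin{array}{ll}
G(g)\geq1-2\eps-2\eta & \text{if }k(g)\leq m-2\text{ is even},\\
G(g)\leq\eta & \text{if }k(g)\leq m-2\text{ is odd},\\
1-\eps-x-\eta\leq G(g)\leq1-\eps-x\quad & \text{if }k(g)=m-1,\\
G(g)=\theta+\Delta & \text{if }g\in\{X,Y\}.
\end{array}
\label{gains}
\end{equation}

\textit{Frequencies.} Let $Q$ be the long-run probability that the state is $\theta$ and the last $L-1$ actions are $Y$. The histories that end in $Y$ are $X0$ and $Y0$, so $p(X0)+p(Y0)=Q$. By stationarity, $p(Y0)=Q(1-y)$. It follows that
\begin{equation}
p(X0)=p(Y1)=Qy,\qquad p(Y0)=Q(1-y),\qquad p(X1)=Qy\frac{x}{1-x}. \label{freq}
\end{equation}

\textit{Cooperation.} Under an $\eta$-close strategy, runs of zeros begin with frequency at most $\eps+\eta$, and their expected length is at most $m+1/y$. Hence,
\begin{equation}
1-r(\theta)\leq(\eps+\eta)(L-2+1/y). \label{loss}
\end{equation}
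This implies (\ref{rate}) whenever $\eta$ and $|y-y^*|$ are small enough.\bigskip

\noindent {\large Proposition \ref{prop main}}

\noindent Write $\kappa_N=Nc_N$. If $\kappa=0$, the result follows from Lemma \ref{lem partition}$(a)$ and Proposition \ref{prop faithful} with $I=\Theta$; the proof of that proposition is independent of this one. Assume from now on that $\kappa>0$. Constants in $O(\cdot)$ may depend on $\eps$, $L$, $\Theta$ and $\kappa$, but are uniform over the strategies under consideration.\bigskip

\noindent \textbf{Step 1}: \textit{A Gaussian inequality.}

\noindent For a standard normal $W$, define
\[
F(\zeta,s,\omega,\tau)=\mathbb E\,\Phi\!\left(\frac{\zeta+\omega W\mathbf 1\{|W|>\tau\}}{s}\right).
\]
This function is continuous on $\mathbb R\times(0,\infty)\times[0,1]\times[0,\infty]$. It increases strictly in $\zeta$ from $0$ to $1$, and equals $\frac12$ at $\zeta=0$.

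Let $(\zeta,s,y)$ range over a compact set on which $0<y<1$, $\zeta(2y-1)>0$ and $s^2\geq v$, where $v=y(1-y)$. I claim that there is $C$ such that for every finite $\tau$,
\begin{equation}
F(\zeta,s,1-y,\tau)-F(\zeta,s,y,\tau)\geq C^{-1}e^{-2\tau^2/v}. \label{gap}
\end{equation}
Let $\psi(t)=\frac12[\Phi((\zeta+t)/s)+\Phi((\zeta-t)/s)]$. By the symmetry of $W$, the left-hand side of (\ref{gap}) is
\[
\mathbb E\left[\big(\psi((1-y)|W|)-\psi(y|W|)\big)\mathbf 1\{|W|>\tau\}\right].
\]
With $\phi=\Phi'$, we have
\[
\psi'(t)=-\frac1s\,\phi(\zeta/s)\,e^{-t^2/(2s^2)}\sinh(\zeta t/s^2).
\]
Thus, on $t>0$, $\psi$ decreases if $\zeta>0$ and increases if $\zeta<0$. Since $\zeta(2y-1)>0$, the integrand is non-negative in both cases. On the event $\tau+1\leq|W|\leq\tau+2$, it is at least a positive constant times $e^{-(\tau+2)^2/(2v)}$. This event has probability at least $2\phi(\tau+2)$. Inequality (\ref{gap}) follows, because $v\leq1$ and $(\tau+2)^2\leq2\tau^2+8$. $\square$\bigskip

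\noindent \textbf{Step 2}: \textit{Constructing the set $B$.}

\noindent For $\theta\neq\frac12$, let $v_\theta=\theta(1-\theta)$ and
\[
F_\theta(\zeta,\omega)=F\big(\zeta,\sqrt{v_\theta},\omega,\sqrt{\kappa/v_\theta}\big).
\]
Define $\zeta_\theta$ and $d_\theta$ by
\[
F_\theta(\zeta_\theta,1-\theta)=1-\theta,\qquad d_\theta=F_\theta(\zeta_\theta,\theta)-(1-\theta).
\]
The sign of $\zeta_\theta$ is that of $1-2\theta$. By Step 1, $0<d_\theta<\theta$ if $\kappa<\infty$. If $\kappa=\infty$, then $d_\theta=0$. The genericity condition is
\begin{equation}
\tfrac12\notin\Theta,\qquad\text{and}\qquad\theta-d_\theta\neq\theta'\ \text{ for all distinct }\theta,\theta'\in\Theta. \label{generic}
\end{equation}
Since $d_\theta$ is continuous in $\theta\neq\frac12$, this excludes a closed null set. Its second part is automatic if $n=1$ or $\kappa=\infty$.

Choose $\gamma>0$ such that $2\gamma$ is below all the numbers $\theta-d_\theta$ and $|\theta-d_\theta-\theta'|$ for $\theta'\neq\theta$. If $\kappa<\infty$, require also $2\gamma<d_\theta$. Then choose $0<\alpha<\min_\theta|\zeta_\theta|$ such that
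\begin{equation}
|F_\theta(u,\theta)-F_\theta(u,1-\theta)-d_\theta|<\gamma/2\quad\text{whenever }|u-\zeta_\theta|\leq\alpha. \label{alpha}
\end{equation}
Neither $\gamma$ nor $\alpha$ depends on $\eps$ or $N$. Define the coordinate
\[
u=\Lambda\Delta,\qquad\Lambda=\sqrt{\frac{N\eps^{m/2}}{n}\cdot\frac{\theta-d}{1-\theta}}.
\]
Let $B$ consist of the $\frac1N$-close strategies in $S$ that satisfy
\[
\max\{d_\theta-\gamma,N^{-1/8}\}\leq d\leq d_\theta+\gamma,\qquad|u-\zeta_\theta|\leq\alpha .
\]
The regular values, together with $d$ and $u$, determine $y=z-\theta-u/\Lambda$ and $x=y+d$. Over the stated ranges, $y=y^*+O(N^{-1/2})$, and $\eps<y<x<1-\eps-\gamma/2$ for large $N$. Thus, $B$ is a non-degenerate box in these coordinates. By (\ref{loss}), its members satisfy (\ref{rate}) for large $N$. It remains to verify the boundary conditions of Lemma \ref{lem trap}. $\square$\bigskip

\noindent \textbf{Step 3}: \textit{Regular strings, and the shape of the fitted partition.}

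\noindent Let $\sigma\in B$. On the event $\mathcal E$ defined by (\ref{typical}), Lemma \ref{lem partition}$(a)$ gives
\begin{equation}
|\hat\sigma_i-\sigma_i|=O\big(\sqrt{\log N/N}\big)\quad\text{for every }i. \label{accurate}
\end{equation}
The number $m-1$ is odd. If $k(g)=m-1$, then (\ref{gains}) yields
\[
G(g)\leq\theta-d+O(N^{-1/2})\leq\theta-\tfrac12N^{-1/8}.
\]
At the other regular strings, the true gain favors the target by a fixed margin. Hence, on $\mathcal E$, the intended action agrees with the target at every regular string. The response is therefore within $\Pr(\mathcal E^c)<1/N$ of the target. This verifies the boundary conditions for regular strings, and shows that $|\dot z|\leq1/N$.

Let $T$ be the set of contingencies, in all states, that end in a regular string with target $1-\eps$. It contains $(\theta,X1)$ and $(\theta,Y1)$. For a given $\theta$, let $U$ consist of $(\theta,X0)$ and $(\theta,Y0)$, and label these contingencies $1$ and $2$. Both have true value $y$. By the choice of $\gamma$ and the lower bound on $d$, the true values inside $U$ are at least $N^{-1/8}$ away from those outside $U$, for large $N$. The same holds for $T$.

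By (\ref{accurate}), on $\mathcal E$ no cell crosses the boundary of $T$ or of $U$. The objective is additive across cells, so the partition is optimal within each of these sets. Write $D=\bar a_1-\bar a_2$. Then $U$ is split if
\begin{equation}
\frac{N_1N_2}{N_1+N_2}D^2>\kappa_N, \label{split}
\end{equation}
and pooled if the reverse strict inequality holds. The set $T$ is a single cell if
\begin{equation}
\sum_{i\in T}N_i\big(\bar a_i-(1-\eps)\big)^2<\kappa_N, \label{pool}
\end{equation}
because the left-hand side bounds the saving from any subdivision of $T$. $\square$\bigskip

\noindent \textbf{Step 4}: \textit{The response at $X$ and $Y$.}

\noindent Take $\eps$ so small that (\ref{rate}) implies $r(\theta)\geq\frac12$ in every state. Since $T$ includes all histories that end in $1$, we have $p(T)\geq\frac12$. Let $v=y(1-y)$, $\zeta=\sqrt{NQ}\,\Delta$ and $\tau=\sqrt{\kappa_N/v}$. I claim that for some $s$ with $v\leq s^2\leq v+2\eps$,
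\begin{equation}
|P_X-F(\zeta,s,1-y,\tau)|+|P_Y-F(\zeta,s,y,\tau)|\leq C_0e^{-\kappa_N/(8\eps)}+O(N^{-1/4}), \label{approx}
\end{equation}
where $C_0$ depends only on $n$ and $L$.

I use the mean central limit theorem (Goldstein (2010)). For i.i.d. variables with mean zero, variance one and third absolute moment $\mu_3$, the distribution function of the standardized sum of $k$ terms is within $\mu_3/\sqrt k$ of $\Phi$ in the $L^1$ norm. Equivalently, the sum can be coupled with a standard normal variable at expected distance at most $\mu_3/\sqrt k$.

Condition on counts that satisfy the first part of (\ref{typical}). The $\bar a_i$ are then independent binomial frequencies. By the coupling and Markov's inequality, there are independent standard normal variables $\xi_i$ such that, with probability $1-O(N^{-1/4})$, the event $\mathcal E$ occurs and, for all $i$,
\[
|\xi_i|\leq\log N,\qquad\sqrt{N_i}(\bar a_i-\sigma_i)=\sqrt{\sigma_i(1-\sigma_i)}\,\xi_i+O(N^{-1/4}).
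\]
Restrict attention to this event.

For $i\in T$ and large $N$, we have $|\sigma_i-(1-\eps)|\leq1/N$ and $\sigma_i(1-\sigma_i)\leq\eps$. The left-hand side of (\ref{pool}) is therefore at most $\eps\sum_T\xi_i^2+o(1)$. Since $\kappa>0$, the set $T$ is a single cell unless $\sum_T\xi_i^2\geq\kappa_N/(2\eps)$. As $\mathbb Ee^{\xi_i^2/4}=\sqrt2$, this exception has probability at most $2^{|T|/2}e^{-\kappa_N/(8\eps)}$.

Let $\bar a_T$ and $\bar a_U$ be the pooled frequencies. By (\ref{freq}), the share $\hat y=N_1/(N_1+N_2)$ equals $y+O(\sqrt{\log N/N})$. Up to errors of $O(N^{-1/4})$,
\[
\sqrt{NQ}\,D=W:=\sqrt{1-y}\,\xi_1-\sqrt y\,\xi_2,\qquad\sqrt{NQ}(\bar a_U-y)=\sqrt v\big(\sqrt y\,\xi_1+\sqrt{1-y}\,\xi_2\big),
\]
\[
\sqrt{NQ}(\bar a_T-z)=\frac{\sqrt Q}{p(T)}\sum_{i\in T}\sqrt{p_i\sigma_i(1-\sigma_i)}\,\xi_i .
\]
The three normal variables on the right are independent. Their variances are $1$, $v$, and at most $\eps Q/p(T)\leq2\eps$. Consequently,
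\[
\sqrt{NQ}(\bar a_T-\bar a_U-\theta)=\zeta+sZ+O(N^{-1/4}),
\]
where $v\leq s^2\leq v+2\eps$, and $Z$ is standard normal and independent of $W$.

The coefficient in (\ref{split}) equals $NQv(1+O(\sqrt{\log N/N}))$, and $\tau=O(\sqrt{\log N})$. Since $W$ has a bounded density, outside an event of probability $O(N^{-1/4})$ the set $U$ is split exactly when $|W|>\tau$. Moreover, $\bar a_1=\bar a_U+(1-\hat y)D$ and $\bar a_2=\bar a_U-\hat yD$. When $T$ is a single cell, the perceived gain minus $\theta$, multiplied by $\sqrt{NQ}$, is therefore within $O(N^{-1/4})$ of
\[
\zeta+sZ-(1-y)W\mathbf 1\{|W|>\tau\}\ \text{ at }X,\qquad\zeta+sZ+yW\mathbf 1\{|W|>\tau\}\ \text{ at }Y.
\]
These variables have bounded densities, because $Z$ is independent of $W$. They are positive with probabilities $F(\zeta,s,1-y,\tau)$ and $F(\zeta,s,y,\tau)$, respectively. Averaging over the counts proves (\ref{approx}). $\square$\bigskip

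\noindent \textbf{Step 5}: \textit{The faces $u=\zeta_\theta\pm\alpha$ and $d=d_\theta\pm\gamma$.}

\noindent The history $X0$ consists of a $1$, then $m$ zeros played at regular strings with alternating targets, and then a zero played at $X$. Hence,
\[
Qy=p(X0)=\frac{r(\theta)}{n}\,[\eps(1-\eps)]^{m/2}(1-x)\big(1+O(1/N)\big).
\]
Let $N\to\infty$ and then $\eps\to0$. Uniformly on $B$, we have $r(\theta)\to1$, $y\to1-\theta$ and $(1-x)/(\theta-d)\to1$. Therefore, $\zeta/u\to1$. The right-hand side of (\ref{approx}) vanishes in this iterated limit, because $\kappa>0$. It follows that
\[
R_\sigma(X)-F_\theta(u,\theta)\to0,\qquad R_\sigma(Y)-F_\theta(u,1-\theta)\to0,
\]
uniformly on $B$. After the first limit, the error bounds depend on the sequence $c_N$ only through $\kappa$. We can thus choose $\bar\eps$, depending only on $L$, $\Theta$ and $\kappa$, such that the following holds for every $\eps<\bar\eps$ and all large $N$.

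First, (\ref{alpha}) gives $|R_\sigma(X)-R_\sigma(Y)-d_\theta|<\gamma$. Hence $\dot d=R_\sigma(X)-R_\sigma(Y)-d$ points strictly inward wherever $d=d_\theta\pm\gamma$.

Second, $\dot y=R_\sigma(Y)-y$ is negative at $u=\zeta_\theta-\alpha$ and positive at $u=\zeta_\theta+\alpha$, by margins that do not depend on $N$. Now,
\[
\dot u=\Lambda(\dot z-\dot y)-\frac{u\,\dot d}{2(\theta-d)}.
\]
The last term is bounded, $|\dot z|\leq1/N$, and $\Lambda$ is of order $\sqrt N$. Thus, $\dot u$ points strictly inward on both faces. If $\kappa<\infty$, then $d_\theta-\gamma>N^{-1/8}$ for large $N$, and all faces have been checked. $\square$\bigskip

\noindent \textbf{Step 6}: \textit{The face $d=N^{-1/8}$, when $\kappa=\infty$.}

\noindent Let $\underline v=\frac12\min_\theta v_\theta$, so that $\underline\lambda=\underline v^2/20$. Reduce $\bar\eps$ so that $\bar\eps<\underline v^2/16$, and so that for $\eps<\bar\eps$ and large $N$, every strategy in $B$ has $v\geq\underline v$ and has $\zeta(2y-1)$ bounded below by a positive constant. This is possible by Step 5, since $\alpha<|\zeta_\theta|$ and $\zeta_\theta(1-2\theta)>0$. By (\ref{gap}) and (\ref{approx}),
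\[
P_X-P_Y\geq C^{-1}e^{-2\kappa_N/\underline v^2}-C_0e^{-\kappa_N/(8\eps)}-O(N^{-1/4}).
\]
The second term is negligible relative to the first, because $\kappa_N\to\infty$ and $1/(8\eps)>2/\underline v^2$. Since $\kappa_N\leq\underline\lambda\log N$, the first term is at least $C^{-1}N^{-1/10}$. Therefore, for large $N$,
\[
\dot d=(1-2\eps)(P_X-P_Y)-N^{-1/8}>0
\]
on this face. Lemma \ref{lem trap} completes the proof. $\blacksquare$\bigskip

\noindent {\large Proposition \ref{prop faithful}}

\noindent Let $M=N/n$, and define
\[
V_g=\sum_{a\in\{0,1\}}\frac{\sigma(ga)(1-\sigma(ga))}{n\,p(ga)}.
\]
Since $\eps^L\leq np_i\leq1$, all these numbers lie in a compact interval $\mathcal V\subset(0,\infty)$ that depends only on $\eps$ and $L$.

The ratio $N_i/(Np_i)$ has mean one and variance at most $1/(M\eps^L)$. Conditional on the counts, $\bar a(g1)$ and $\bar a(g0)$ are independent binomial frequencies. By the Berry--Esseen theorem, the distribution of $\sqrt M(\bar a(g1)-\bar a(g0)-G(g))$ approaches the centered normal distribution with variance $V_g$ as $M\to\infty$. By faithfulness, replacing $\bar a$ with $\hat\sigma$ changes this variable by $O(\sqrt\beta)$, except with probability $2\beta+O(1/M)$. Hence,
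\begin{equation}
P_g=\Phi\!\left(\frac{\sqrt M\,(G(g)-\theta)}{\sqrt{V_g}}\right)+o(1) \label{probit}
\end{equation}
as $M\to\infty$ and $\beta\to0$. The error is uniform over $n$, $\Theta$, $\sigma\in S$ and $\beta$-faithful algorithms. All the constants chosen below depend only on $L$, $\eps$ and $I$.

Let $u=\sqrt M\Delta$ and $\rho=(y^*-\eps)/(1-2\eps)$. On $I$, the number $\rho$ is bounded away from $0$, $\frac12$ and $1$, and it lies on the same side of $\frac12$ as $y^*$. Choose $\underline u>0$ small and $\bar u$ large. Set $[u_1,u_2]=[\underline u,\bar u]$ if $y^*>\frac12$, and $[u_1,u_2]=[-\bar u,-\underline u]$ otherwise. Then, with a uniform margin,
\begin{equation}
\Phi(u_1/\sqrt V)<\rho<\Phi(u_2/\sqrt V)\quad\text{for all }V\in\mathcal V. \label{bracket}
\end{equation}

By (\ref{freq}), the ratio $V_X/V_Y$ lies between $(1-x)/x$ and $(1-y)/y$. Suppose that $x$ and $y$ are near $y^*$, and that $u\in[u_1,u_2]$. If $y^*>\frac12$, then $u>0$ and $V_X<V_Y$. If $y^*<\frac12$, then $u<0$ and $V_X>V_Y$. By compactness, there is $0<\delta<\frac12\min I$ such that
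\begin{equation}
(1-2\eps)\left[\Phi(u/\sqrt{V_X})-\Phi(u/\sqrt{V_Y})\right]>2\delta \label{delta}
\end{equation}
whenever $u\in[u_1,u_2]$ and both $x$ and $y$ are within $2\delta$ of $y^*$.

Now choose $\eta<\delta/4$ sufficiently small, and afterwards take $M$ large and $\beta$ small. Let $B$ be the set of $\eta$-close strategies in $S$ with $u_1\leq u\leq u_2$ and $d\geq\delta$. It is a polytope with non-empty interior, on which $|y-y^*|\leq2\eta$. By (\ref{loss}), its members satisfy (\ref{rate}).

If $k(g)=m-1$, then $G(g)\leq\theta+2\eta-\delta<\theta-\delta/2$. Thus, by (\ref{gains}), the true gain favors the target by a fixed margin at every regular string. By (\ref{probit}), the response is at distance less than $\eta$ from the target. This verifies the regular faces and gives $|\dot z|\leq\eta$. By (\ref{probit}) and (\ref{bracket}), $\dot y<-\eta$ at $u=u_1$ and $\dot y>\eta$ at $u=u_2$. Hence $\dot u=\sqrt M(\dot z-\dot y)$ points strictly inward on both faces. Finally, at $d=\delta$, (\ref{probit}) and (\ref{delta}) give $\dot d>0$. Lemma \ref{lem trap} applies. $\blacksquare$\bigskip

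\noindent {\large Proposition \ref{prop ridge}}

\noindent For fixed $\eps$, consider the limit in which $c\to0$ and $c\sqrt N\to\infty$. Comparing the minimizer with $f=\bar a$ gives
\[
\sum_i\frac{N_i}{N}(\hat\sigma_i-\bar a_i)^2\leq2c\max|J| .
\]
Thus, $\hat\sigma-\sigma\to0$ in probability, uniformly over $S$, and the minimizer is interior with probability tending to one. Its first-order condition is $\hat\sigma_i=\bar a_i-cN\partial_iJ(\hat\sigma)/(2N_i)$. The sampling error $\bar a_i-\sigma_i$ is negligible relative to $c$. Let $u=\Delta/c$, and for $g\in\{X,Y\}$ define
\[
b_g(\sigma)=\frac{\partial_{g1}J(\sigma)}{2p(g1)}-\frac{\partial_{g0}J(\sigma)}{2p(g0)}.
\]
Then, in probability and uniformly over $S$,
\begin{equation}
\frac{\hat\sigma(g1)-\hat\sigma(g0)-\theta}{c}-\big(u-b_g(\sigma)\big)\to0. \label{bias}
\end{equation}

Let $\sigma^\eps$ be the strategy that equals the target at regular strings and has $x=\eps$ and $y=y^*$. By (\ref{freq}), at this strategy,
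\[
2Qy\,b_X=\frac{1-\eps}{\eps}\,\partial_{X1}J-\partial_{X0}J,\qquad2Qy\,b_Y=\partial_{Y1}J-\frac{y}{1-y}\,\partial_{Y0}J .
\]
As $\eps\to0$, the strategy $\sigma^\eps$ converges to a function with value $1$ at $X1$ and $1-\theta$ at $X0$. By (\ref{peak}), the first expression tends to $+\infty$. The second remains bounded. Fix any $\eps$ so small that $b_X(\sigma^\eps)>b_Y(\sigma^\eps)$ in every state. In each state, choose $u_1$ and $u_2$ with
\[
u_1<b_Y(\sigma^\eps)<u_2<b_X(\sigma^\eps).
\]

Let $B$ be the set of $\eta$-close strategies in $S$ with $x\leq\eps+\eta$ and $u_1\leq u\leq u_2$. For small $\eta$ and $c$, it is a polytope with non-empty interior, contained in an arbitrarily small neighborhood of $\sigma^\eps$. Fix $\eta$ so small that, for all small $c$, the last three inequalities hold throughout $B$ with a fixed margin, and (\ref{rate}) holds as well. Require also that $4\eta<\min\{\theta,1-2\eps-\theta\}$ in every state.

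Now $m-1$ is even, and (\ref{gains}) gives $G(g)\geq1-2\eps-2\eta>\theta$ when $k(g)=m-1$. The true gain thus favors the target by a fixed margin at every regular string, and the response converges to the target. By (\ref{bias}), $R_\sigma(X)\to\eps$ uniformly on $B$. Likewise, $R_\sigma(Y)\to\eps$ on the face $u=u_1$, and $R_\sigma(Y)\to1-\eps$ on the face $u=u_2$. Since $|\dot z|\leq\eta$ and $|y-y^*|\leq2\eta$, the derivative $\dot u=(\dot z-\dot y)/c$ points strictly inward on both faces. All the conditions of Lemma \ref{lem trap} therefore hold once $c$ is small and $c\sqrt N$ is large. $\blacksquare$

\end{document}
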